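# A short proof of the risk theorem for moderately misspecified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parametric model may be fitted with or without an extra parameter, and the two resulting estimates may be averaged with data-dependent weights. Hjort showed that, under local alternatives, the limiting risk of such an average is determined by a problem with one normal observation. He also showed that the smaller model wins precisely inside a tolerance radius common to all estimands. We give a shorter proof of both statements. The two fits solve the same likelihood equations for the shared parameters, so eliminating these parameters once gives an exact formula for both errors. The required independence then follows from $JJ^{-1}=I$. The proof uses no partitioned inverse, no conditional distribution and no moment calculation under the alternative.

**Key words:** *compromise estimators, elimination, local misspecification, short proof, tolerance radius*

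## 1. Introduction and motivating examples

This note concerns the choice between a narrow model $f(y,\theta,\gamma_0)$ and a wide model $f(y,\theta,\gamma)$, when the aim is to estimate a smooth quantity $\mu(\theta,\gamma)$. Hjort (2026), in a manuscript dated 1993, settles two questions about this choice. For which values of $\gamma$ is the narrow fit the more accurate? And what is the risk of a data-dependent mixture of the two fits? We ask how little is needed to prove his answers.

**Example A.** Lifetimes are modelled as exponential, a Weibull shape parameter may be needed, and the median is to be estimated. This is Hjort's first example. The exponential fit has the smaller variance, but it is biased unless the shape equals one.

**Example B.** A response is regressed on one covariate, and a second may or may not be included. The covariates are random, with finite variances but heavy tails. The classical likelihood conditions hold, yet the score computed at the narrow model can have infinite variance at every alternative. A proof under those conditions alone must therefore avoid this variance.

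In both examples the two fits maximise the same function over $\theta$, at different values of $\gamma$. Our proof rests on this observation. It shows that the error of either fit is a common noise term minus a common multiple of that fit's error in $\gamma$.

Section 2 sets out the conditions and proves the one probabilistic fact we need. Section 3 carries out the elimination and obtains the tolerance radius, which is the Result in Hjort's Section 3. Section 4 proves the general theorem of his Section 5D. Section 5 compares the proofs and treats several extra parameters, and Section 6 returns to the examples.

The statements are Hjort's. The shortest earlier proof known to us is that of Hjort and Claeskens (2003), who treat many submodels at once; see also Claeskens and Hjort (2008, 2026). The representation of the limit through two independent normal variables is due to them. Hansen (2016) studies restricted and unrestricted likelihood estimators under local alternatives, and Armstrong, Kline and Sun (2023) start from the normal limit problem.

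The tools are also classical. The proposition of Section 2 is a case of Le Cam's (1960) third lemma, and we prove it by the usual Fatou argument (van der Vaart, 1998, Chapter 6). Lumley (2017) uses that lemma for a related comparison. Eliminating nuisance parameters from score equations is familiar from Neyman (1959) and Cox and Reid (1987), and the independence in Section 3 is an instance of Hausman's (1978) orthogonality principle. Our contribution is to perform the elimination exactly, about the true parameter and for both fits together, before taking any limit.

## 2. Large-sample framework

Write $\eta=(\theta,\gamma)\in\mathbb R^p\times\mathbb R$, and let $e$ be the last unit vector. Fix $\eta_0=(\theta_0,\gamma_0)$ and a real number $\delta$, and put

$$\eta_n=\eta_0+\delta e/\sqrt n,\qquad \mu_{\rm true}=\mu(\eta_n).$$

The observations $Y_1,\ldots,Y_n$ are i.i.d. Their joint law is $P_n$ when the parameter is $\eta_n$, and $P_n^0$ when it is $\eta_0$. The estimand $\mu$ is continuously differentiable near $\eta_0$.

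Hjort assumes the conditions of Lehmann (1983, Section 6.4). We use only the following part of them.

- On an open cube around $\eta_0$ the densities have common support. There $\log f(y,\eta)$ has third partial derivatives in $\eta$, bounded in absolute value by a function $K(y)$ with finite mean under $\eta_0$.
- Under $\eta_0$ the score has mean zero and a finite, positive definite covariance matrix $J$, which equals minus the mean of the Hessian of $\log f$.

With $\ell_n$ the log-likelihood, set

$$\Psi_n(\eta)=n^{-1/2}\nabla\ell_n(\eta),\qquad J_n(\eta)=-n^{-1}\nabla^2\ell_n(\eta).$$

Under $P_n^0$,

$$\Psi_n(\eta_0)\to_d\mathcal N\{0,J\},\qquad \sup_{\|\eta-\eta_0\|\le r_n}\|J_n(\eta)-J\|\to_p0\quad\text{whenever }r_n\to_p0. \tag{2.1}$$

The first statement is the central limit theorem. The second follows from the law of large numbers and the bound

$$\|J_n(\eta)-J_n(\eta_0)\|\le{\rm const.}\,\|\eta-\eta_0\|\,n^{-1}\sum_{i=1}^nK(Y_i).$$

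As usual under these conditions, the likelihood estimators are consistent roots of the likelihood equations. That is, under $P_n^0$ the fits $(\widehat\theta_{\rm narr},\gamma_0)$ and $(\widehat\theta,\widehat\gamma)$ tend to $\eta_0$ in probability. With probability tending to one, the first solves $\partial\ell_n/\partial\theta=0$ and the second solves $\nabla\ell_n=0$. Put

$$\widehat\mu_{\rm narr}=\mu(\widehat\theta_{\rm narr},\gamma_0),\qquad \widehat\mu_{\rm wide}=\mu(\widehat\theta,\widehat\gamma),\qquad Z_n=\sqrt n(\widehat\gamma-\gamma_0)/\widehat\kappa,$$

where $\widehat\kappa$ is a consistent estimator of $\kappa=(e'J^{-1}e)^{1/2}$.

We work with the score at the true parameter, $S_n=\Psi_n(\eta_n)$. Its first $p$ components form the vector $M_n$.

**Proposition.** *Let $\varepsilon_n$ be random vectors tending to zero in probability under $P_n^0$. Then, under $P_n$,*

$$(S_n,\varepsilon_n)\to_d(S,0),\qquad\text{where }S=\begin{pmatrix}M\\ N\end{pmatrix}\sim\mathcal N_{p+1}\{0,J\}.$$

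**Proof.** Work first under $P_n^0$. By (2.1), uniformly in $0\le u\le1$,

$$\Psi_n(\eta_n-u\delta e/\sqrt n)=S_n+u\delta Je+o_p(1).$$

Taking $u=1$ gives $S_n\to_dS^0\sim\mathcal N\{-\delta Je,J\}$. Multiplying by $\delta e'$ and integrating over $u$ shows that the likelihood ratio $L_n=dP_n/dP_n^0$ satisfies

$$\log L_n=\log\rho(S_n)+o_p(1),\qquad\text{where }\rho(x)=\exp(\delta e'x+\tfrac12\delta^2e'Je).$$

The function $\rho$ is the density of $S$ divided by the density of $S^0$. For continuous $g$ with $0\le g\le1$, Fatou's lemma for convergence in distribution therefore gives

$$\liminf {\rm E}_{P_n}g(S_n,\varepsilon_n)=\liminf {\rm E}_{P_n^0}\{g(S_n,\varepsilon_n)L_n\}\ge {\rm E}\{g(S^0,0)\rho(S^0)\}={\rm E}\,g(S,0).$$

The same inequality for $1-g$ completes the proof. ∎

In particular, convergence in probability to a constant carries over from $P_n^0$ to $P_n$. This applies to the two fits, to $\widehat\kappa$, and to the indicator of the event that the fits solve their equations.

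**Remark.** Consistent roots exist, by the standard argument. With probability tending to one, $\ell_n$ is strictly concave on a fixed small cube around $\eta_0$. For each sufficiently small sphere centred at $\eta_0$, again with probability tending to one, $\ell_n$ is smaller on the sphere than at its centre. The stationary point in the cube is therefore unique and consistent. The same holds with $\gamma$ fixed at $\gamma_0$.

## 3. Solution by elimination

Subscripts 1 and 2 refer to the $\theta$ and $\gamma$ blocks. Let $d=\nabla\mu(\eta_0)$, so that $d_1=\partial\mu/\partial\theta$ and $d_2=\partial\mu/\partial\gamma$. Hjort's constants are

$$b=d_1'J_{11}^{-1}J_{12}-d_2,\qquad \tau_0^2=d_1'J_{11}^{-1}d_1.$$

Let $\widetilde\eta$ be either of the two fits, and write $(s,t)=\sqrt n(\widetilde\eta-\eta_n)$ for its scaled error. Let $\widetilde J$ and $\widetilde d$ be the averages of $J_n$ and $\nabla\mu$ over the segment from $\eta_n$ to $\widetilde\eta$. By (2.1) and continuity, $\widetilde J\to_pJ$ and $\widetilde d\to_pd$ under $P_n^0$, and hence under $P_n$. We may disregard the event, of vanishing probability, that a fit leaves a small cube around $\eta_0$, fails to solve its equations, or has $\widetilde J$ not positive definite.

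The fundamental theorem of calculus gives

$$\Psi_n(\widetilde\eta)=S_n-\widetilde J\begin{pmatrix}s\\ t\end{pmatrix},\qquad \sqrt n\{\mu(\widetilde\eta)-\mu_{\rm true}\}=\widetilde d_1's+\widetilde d_2t. \tag{3.1}$$

For both fits the first $p$ components of $\Psi_n(\widetilde\eta)$ vanish. Thus $s=\widetilde J_{11}^{-1}(M_n-\widetilde J_{12}t)$, and substitution yields the exact identity

$$\sqrt n\{\mu(\widetilde\eta)-\mu_{\rm true}\}=\widetilde d_1'\widetilde J_{11}^{-1}M_n-\bigl(\widetilde d_1'\widetilde J_{11}^{-1}\widetilde J_{12}-\widetilde d_2\bigr)\,t. \tag{3.2}$$

The bracket multiplying $t$ tends to $b$, so only $t$ remains to be found. For the narrow fit, $t=-\delta$. For the wide fit all of $\Psi_n(\widetilde\eta)$ vanishes, so $t=e'\widetilde J^{-1}S_n$, and $Z_n=(\delta+t)/\widehat\kappa$. Put

$$\Lambda_0=d_1'J_{11}^{-1}M,\qquad T=e'J^{-1}S,\qquad Z=(\delta+T)/\kappa.$$

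The proposition and Slutsky's lemma now give, under $P_n$,

$$\Bigl(\sqrt n(\widehat\mu_{\rm narr}-\mu_{\rm true}),\ \sqrt n(\widehat\mu_{\rm wide}-\mu_{\rm true}),\ Z_n\Bigr)\to_d\bigl(\Lambda_0+b\delta,\ \Lambda_0-bT,\ Z\bigr). \tag{3.3}$$

Finally,

$${\rm Cov}(S,T)=JJ^{-1}e=e.$$

The first $p$ entries of $e$ are zero, so the jointly normal $M$ and $T$ are independent. Hence

$$\Lambda_0\sim\mathcal N\{0,\tau_0^2\}\quad\text{and}\quad T\sim\mathcal N\{0,\kappa^2\}\quad\text{are independent.} \tag{3.4}$$

As in Hjort's paper, risk means the mean square of the limit distribution. From (3.3) and (3.4) we read off his tolerance criterion.

**Result.** *The narrow estimator has risk $\tau_0^2+b^2\delta^2$ and the wide estimator has risk $\tau_0^2+b^2\kappa^2$.*

*(i) If $b=0$, then $\sqrt n(\widehat\mu_{\rm narr}-\widehat\mu_{\rm wide})\to_p0$ for every $\delta$.*

*(ii) If $b\ne0$, the narrow risk is at most the wide risk if and only if $|\delta|\le\kappa$. Equivalently, the true $\gamma$ satisfies $|\gamma-\gamma_0|\le\kappa/\sqrt n$.*

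*Extension to regression models.* The i.i.d. assumption entered only through (2.1). Suppose instead that the $Y_i$ are independent, with densities $f(y,\eta\mid x_i)$ that are smooth and have common support as in Section 2. Then (2.1) holds under the following conditions, all at $\eta_0$:

- the scores have mean zero and satisfy Lindeberg's condition;
- their average covariance matrix tends to a positive definite $J$, and $J_n(\eta_0)\to_pJ$;
- the third-derivative bounds $K_i$ have bounded average mean.

The Result and the Theorem below then hold with the same proofs.

## 4. Compromise estimators

Let $c$ be a real Borel function, continuous almost everywhere and not necessarily bounded. The corresponding compromise estimator is

$$\mu^*=\{1-c(Z_n)\}\widehat\mu_{\rm narr}+c(Z_n)\widehat\mu_{\rm wide}. \tag{4.1}$$

**Theorem.** *Put $a=\delta/\kappa$. Under $P_n$,*

$$\sqrt n(\mu^*-\mu_{\rm true})\to_d\Lambda=\{1-c(Z)\}\{b\delta+d_1'J_{11}^{-1}M\}+c(Z)\,d'J^{-1}\begin{pmatrix}M\\ N\end{pmatrix}, \tag{4.2}$$

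*where $Z\sim\mathcal N\{a,1\}$. The risk is*

$${\rm E}\Lambda^2=\tau_0^2+b^2\kappa^2R(a),\qquad R(a)={\rm E}\{c(Z)Z-a\}^2. \tag{4.3}$$

*Here $R(a)$ may be infinite, and the second term of the risk is read as zero when $b=0$.*

**Proof.** The substitution that gave (3.2), applied without tildes to $(s,t)=J^{-1}S$, shows that $d'J^{-1}S=\Lambda_0-bT$. Since $Z$ has a density, $c$ is almost surely continuous at $Z$. So (4.2) follows from (3.3) by the continuous mapping theorem. Using $\delta+T=\kappa Z$, we get

$$\Lambda=\{1-c(Z)\}(\Lambda_0+b\delta)+c(Z)(\Lambda_0-bT)=\Lambda_0-b\kappa\{c(Z)Z-a\}.$$

By (3.4) the two terms on the right are independent, and the first has mean zero and variance $\tau_0^2$. This gives (4.3). ∎

**Remark.** Hjort's class also contains the estimators $m(\widehat\mu_{\rm narr},\widehat\mu_{\rm wide},Z_n)$, with $m$ smooth and $m(x,x,z)=x$. Write $m_2$ for the derivative of $m$ in its second argument. Then

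$$m(x,y,z)=x+(y-x)\int_0^1m_2\bigl(x,x+u(y-x),z\bigr)\,du.$$

Both estimators tend to $\mu_0=\mu(\eta_0)$ and $Z_n$ is tight. The integral evaluated at the data is therefore $c(Z_n)+o_p(1)$, with $c(z)=m_2(\mu_0,\mu_0,z)$. Since $\widehat\mu_{\rm wide}-\widehat\mu_{\rm narr}=O_p(n^{-1/2})$ by (3.3), such an estimator differs from (4.1) by $o_p(n^{-1/2})$. The theorem thus covers it too.

## 5. Discussion

*5A. What has been saved.* Hjort's argument has four stages.

1. He calculates moments of the null score under $P_n$ and applies the triangular Lindeberg theorem. Further details are referred to a thesis of Kåresen, which we have not seen.
2. He finds the limit distribution of each fit separately and applies the delta method to each.
3. He inserts the formulae for the blocks of $J^{-1}$ and simplifies the wide variance.
4. He derives the conditional law of $(M,N)$ given $Z$, and from it that of $\Lambda$.

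Hjort and Claeskens (2003) dispense with the fourth stage but keep the first three. Le Cam's lemma can replace the first, as it does here. Hausman's principle supplies independence once efficiency is known. Even with both tools, one must still expand each fit and identify their difference as a multiple of $Z_n$.

In the present proof the single substitution (3.2) does that work. Because the identity is exact, no preliminary rate of convergence is needed. Because it is centred at $\eta_n$, there is no drift to compute for $\widehat\theta_{\rm narr}$, and the bias comes from $t=-\delta$. The last two stages reduce to $JJ^{-1}e=e$. The familiar formula $\kappa^2=(J_{22}-J_{21}J_{11}^{-1}J_{12})^{-1}$ is never used, although it follows by eliminating $s$ from $J(s,t)=e$.

The identity also explains why the radius is the same for every estimand. The narrow fit misses $\gamma$ by the fixed amount $\delta/\sqrt n$, and the wide fit misses it by a random amount with asymptotic standard deviation $\kappa/\sqrt n$. The estimand multiplies both errors by the same factor $-b$.

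*5B. Several extra parameters.* The saving does not depend on $\gamma$ being scalar. Let it have dimension $q$, let $e$ consist of the last $q$ columns of the identity matrix, and put $Q=e'J^{-1}e$. The proposition and (3.2) hold as before, with $e\delta$ in place of $\delta e$ and with $b=J_{21}J_{11}^{-1}d_1-d_2$. Now $T\sim\mathcal N_q\{0,Q\}$, still independent of $\Lambda_0$.

The two risks become $\tau_0^2+(b'\delta)^2$ and $\tau_0^2+b'Qb$. By the Cauchy–Schwarz inequality, the first is at most the second for all $b$ exactly when $\delta'Q^{-1}\delta\le1$. These are the criteria of Hjort's Section 5I.

An intermediate fit, which fixes the coordinates of $\gamma$ in a set $B$ at their null values, also satisfies (3.2). Its score $\Psi_n(\widetilde\eta)$ vanishes outside $B$; call the remaining part $v$. With $\widetilde Q=e'\widetilde J^{-1}e$, the first equation of (3.1) gives

$$t=e'\widetilde J^{-1}S_n-\widetilde Q_{\cdot B}\,v.$$

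The constraint $t_B=-\delta_B$ determines $v$. Writing $D=\delta+T$, we obtain, jointly over all $B$,

$$\sqrt n\{\mu(\widetilde\eta)-\mu_{\rm true}\}\to_d\Lambda_0+b'\bigl(\delta-D+Q_{\cdot B}Q_{BB}^{-1}D_B\bigr).$$

This is the submodel limit of Hjort and Claeskens (2003), in different notation.

## 6. Examples

**Example A.** The survival function is $\exp\{-(\theta y)^\gamma\}$, with $\gamma_0=1$, and the median is $\mu=(\log2)^{1/\gamma}/\theta$. With $k$ Euler's constant, the information matrix computed by Hjort has

$$J_{11}=1/\theta_0^2,\qquad J_{12}=(1-k)/\theta_0,\qquad \kappa^2=6/\pi^2.$$

Here $d_1=-\mu_0/\theta_0$ and $d_2=-\mu_0\log\log2$. Hence $\tau_0=\mu_0$ and $b=-(1-k-\log\log2)\mu_0$. The risk of (4.1) is approximately $\mu_0^2\{1+0.379\,R(a)\}$, and the tolerance radius is approximately $0.78/\sqrt n$.

**Example B.** One observes i.i.d. copies of $(X_1,X_2,Y)$, where $Y=\theta X_1+\gamma X_2+\epsilon$. The error $\epsilon$ is standard normal and independent of $(X_1,X_2)$, which has the standard spherical $t$-distribution with three degrees of freedom. The log-likelihood is quadratic and $J=3I$, so Lehmann's conditions hold at every parameter value.

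Under $P_n$ the null score for $\theta$ equals $X_1\epsilon+\delta X_1X_2/\sqrt n$. Since ${\rm E}X_1^2X_2^2=\infty$, this has infinite variance for every $n$ and every $\delta\ne0$. The moment calculation in the first stage of 5A therefore needs assumptions beyond Lehmann's. The proof above applies unchanged and gives the tolerance radius $1/\sqrt{3n}$.
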